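\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\id}{\mathbf{1}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sS}{\mathsf{S}}
\allowdisplaybreaks

\title{Exact Strong Converse Exponent in Fidelity for Two-Node Classical-Quantum Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two nodes simulate independent copies of a finite-dimensional classical-quantum state, using rate-limited classical communication, rate-limited common randomness (CR), and no entanglement. Nator and Pereg characterized the rate pairs for which the error can vanish. We determine the exact exponent of the optimal fidelity, for every such state and every rate pair. The exponent has a single-letter formula, and the corresponding bound holds at every blocklength. It is positive precisely outside the capacity region, which gives an exponential strong converse in trace distance as well. The trace-distance exponent is determined within a factor of two in general, and exactly when the conditional states commute or are all pure.
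\end{abstract}

\section{Introduction}
In a coordination problem, the nodes of a network spend communication and randomness in order to produce a prescribed correlation. A capacity theorem tells us which resources suffice for a vanishing error. It leaves open whether tolerating a constant error saves resources, and how well the nodes can do when the resources fall short. The strong converse exponent answers both questions.

The classical theory goes back to Wyner's common information \cite{Wyner} and to the framework of Cuff, Permuter and Cover \cite{CPC}. Cuff \cite{Cuff} and Bennett et al.\ \cite{BDHSW} found the two-node tradeoff between communication and common randomness (CR). Soljanin \cite{Soljanin} considered quantum outputs with a classical link and unlimited CR. Hayashi \cite{Hayashi} extended Wyner's theorem to separable states, and George et al.\ \cite{GHC} gave one-shot bounds. Nator and Pereg \cite{NP} established the full tradeoff for a classical-quantum (c-q) state $\omega_{XB}$. Their converse assumes that the error tends to zero.

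Exponents are known in several neighboring settings. Yu and Tan \cite{YT} proved an exponential strong converse for Wyner's classical problem. Exact exponents for channel simulation were obtained by Oufkir et al.\ for classical channels with unlimited CR \cite{OCCB} and for c-q channels with unlimited entanglement \cite{OYB}. Lin, Li and Li \cite{LLL} treated general channels, and Li and Li \cite{LL} treated state splitting, again with unlimited entanglement. There, the threshold is a mutual information and only one rate is constrained. Exact exponents are also known for soft covering through a fixed channel, with optimal codes in the classical case \cite{HPW} and with random codes in the quantum case \cite{LQZ,CGLQ}. In the coordination problem, by contrast, both rates are limited, and the decoder may prepare arbitrary states that are entangled across the block.

Here, we determine the exact fidelity exponent of the two-node network of \cite{NP}, for all finite-dimensional c-q states and all rate pairs (Theorem~\ref{th:main}). We show that it vanishes exactly on the capacity region (Theorem~\ref{th:zero}), so that the main theorem of \cite{NP} holds for every fixed nontrivial error. For commuting states and for pure states, we also find the exact trace-distance exponent (Theorem~\ref{th:trace}).

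The analysis is built on factorizations $\omega^x=g_x^\dagger w_xg_x$ of the conditional states. Each factorization gives a converse bound, which is single-letter by a multiplicativity lemma. The optimality conditions for the best such bound then produce an auxiliary variable, and from it a matching code.

Several ingredients come from earlier work. The invariance of fidelity under such factorizations underlies Alberti's formula \cite{Alberti}, and minimizing along a group orbit is the idea of Kempf and Ness \cite{KN}. H\"older-type fidelity converses appear in \cite{LWD}. Our multiplicativity lemma extends King's theorem \cite{King} for maps with a classical output. Coding for an auxiliary state and then changing the measure follows \cite{MO,LY}, and our two rate reductions have counterparts in \cite{LLL,LL}. The converse for Theorem~\ref{th:trace} uses the method of Tyagi and Watanabe \cite{TW}.

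\section{Problem Definitions}
All alphabets and dimensions are finite, logarithms are natural, and $a^+=\max\{a,0\}$. A probability mass function (PMF) is identified with a diagonal matrix. An index that is a sequence stands for a tensor product, as in $g_{x^n}=\bigotimes_k g_{x_k}$, unless the object is defined directly on the block. For a state $\tau$ and any $A\geq0$, let $D(\tau\|A)=\Tr\tau(\log\tau-\log A)$, which is $+\infty$ unless $\mathrm{supp}\,\tau\subseteq\mathrm{supp}\,A$.

The fidelity of $A,A'\geq 0$ is $F(A,A')=\|\sqrt A\sqrt{A'}\|_1^2$. It is monotone and homogeneous in each argument. Since $F(CC^\dagger,C'C'^\dagger)=\|C^\dagger C'\|_1^2$, every square matrix $G$ and every $W\geq 0$ satisfy
\begin{align}
F(G^\dagger WG,A)=F(W,GAG^\dagger). \label{eq:inv}
\end{align}
We also use the Rotfel'd and Powers--St{\o}rmer inequalities \cite{Bhatia,PS} for positive semidefinite matrices,
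\begin{align}
\Tr\Big(\sum_kA_k\Big)^r&\leq\sum_k\Tr A_k^r,\qquad 0<r\leq1, \label{eq:rot}\\
\sqrt{F(A,A')}&\geq\tfrac12\big(\Tr A+\Tr A'-\|A-A'\|_1\big). \label{eq:ps}
\end{align}

\subsection{Two-Node Network}
The target is $\omega_{XB}=\sum_{x\in\mathcal X}p(x)\pr{x}\otimes\omega^x_B$, where $d=\dim\mathcal H_B$ and, without loss of generality, $p(x)>0$ for all $x$. An $(M_0,M_1,n)$ code consists of an encoding channel $Q(i|x^n,j)$ and arbitrary states $\theta^{i,j}$ on $B^n$, for $i\in[M_1]$ and $j\in[M_0]$. Alice observes $x^n\sim p^n$ and an independent uniform CR element $j$, and sends $i\sim Q(\cdot|x^n,j)$. Bob, who also knows $j$, prepares $\theta^{i,j}$. The output is
\begin{align}
\widehat\rho=\sum_{x^n}p^n(x^n)\pr{x^n}\otimes\widehat\rho^{\,x^n},\qquad
\widehat\rho^{\,x^n}=\frac1{M_0}\sum_{i,j}Q(i|x^n,j)\,\theta^{i,j}. \label{eq:out}
\end{align}

\begin{definition}
Given $R_0,R_1\geq0$, a code is admissible if $M_0\leq e^{nR_0}$ and $M_1\leq e^{nR_1}$. Taking suprema over admissible codes, define
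\begin{align}
\sF_n=\sup F(\omega_{XB}^{\otimes n},\widehat\rho),\qquad
\sS_n=\sup\Big(1-\tfrac12\|\omega_{XB}^{\otimes n}-\widehat\rho\|_1\Big).
\end{align}
\end{definition}
The Fuchs--van de Graaf inequalities \cite{FvdG} give
\begin{align}
\tfrac12\sF_n\leq\sS_n\leq\sqrt{\sF_n}. \label{eq:fvdg}
\end{align}

\subsection{Capacity Region}
Let $\mathcal R(\omega)$ be the set of pairs $R_0,R_1\geq0$ such that
\begin{align}
R_1\geq I(X;U)_\sigma,\qquad R_0+R_1\geq I(XB;U)_\sigma \label{eq:region}
\end{align}
for some state $\sigma_{UXB}=\sum_{u,x}\sigma(u,x)\pr{u,x}\otimes\theta^u_B$ with $\sigma_{XB}=\omega_{XB}$. By \cite[Theorem~1]{NP}, this is the closure of the set of rate pairs for which $\sS_n\to1$. (The first inequality is printed there with $R_0$. The converse and corollaries there show that $R_1$ is meant.)

\section{Results}
\subsection{Fidelity}
A \emph{factorization} $(g,w)$ consists of $d\times d$ matrices $g_x$ and $w_x\geq0$ such that
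\begin{align}
g_x^\dagger w_xg_x=\omega^x,\qquad x\in\mathcal X.
\end{align}
For $a,b>0$ and a family $A=(A_x)$ of positive semidefinite matrices, let
\begin{align}
N_{a,b}(A)=\Big[\sum_xp(x)\big(\Tr A_x^{1/b}\big)^{b/a}\Big]^a,\qquad
\Gamma_{a,b}(g)=\max_\theta N_{a,b}(g\theta g^\dagger),
\end{align}
where $\theta$ ranges over the states of $B$, and $g\theta g^\dagger$ is the family $(g_x\theta g_x^\dagger)$. Define
\begin{align}
\sE(R_0,R_1)=\sup_{0<s,t<1}\ \sup_{(g,w)}\Big\{-\log\big[N_{2-s-t,\,1-t}(w)\,\Gamma_{s+t,\,1+t}(g)\big]-sR_1-t(R_0+R_1)\Big\}. \label{eq:E}
\end{align}

A second expression displays the two constraints in \eqref{eq:region}. A \emph{configuration} consists of a factorization $(g,w)$, states $(\theta^u)_{u\in\mathcal U}$ of $B$, and an arbitrary c-q state $\tau_{UXB}=\sum_{u,x}\tau(u,x)\pr{u,x}\otimes\tau_B^{u,x}$. Write $\tau_B^x$ for the state of $B$ given $X=x$, and set
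\begin{align}
D_0&=D(\tau_X\|p)+\sum_x\tau(x)D(\tau_B^x\|w_x), & \Delta_0&=I(XB;U)_\tau-R_0-R_1,\\
D_1&=D(\tau_X\|p)+\sum_{u,x}\tau(u,x)D(\tau_B^{u,x}\|g_x\theta^ug_x^\dagger), & \Delta_1&=I(X;U)_\tau-R_1.
\end{align}
Taking the infimum over configurations, define
\begin{align}
\overline\sE(R_0,R_1)=\inf\big\{D_0+D_1+\Delta_0^++\Delta_1^+\big\}. \label{eq:Ebar}
\end{align}

\begin{theorem}\label{th:main}
For every finite-dimensional c-q state $\omega_{XB}$ and all $R_0,R_1\geq0$,
\begin{align}
\lim_{n\to\infty}-\frac1n\log\sF_n=\sE(R_0,R_1)=\overline\sE(R_0,R_1).
\end{align}
Moreover, $\sF_n\leq e^{-n\sE(R_0,R_1)}$ for every $n\geq1$, and $|\mathcal U|\leq|\mathcal X|d^2+2$ suffices in \eqref{eq:Ebar}.
\end{theorem}
The proof occupies Section~\ref{sec:fid}.

\begin{remark}
Fixing $g_x=\id$ in \eqref{eq:Ebar} gives the wrong answer in general. Take $R_0=R_1=0$ and two equiprobable pure states with $c=|\langle\psi_0|\psi_1\rangle|\in(0,1)$. With $g_x=\id$, a finite $D_0$ forces $\tau_B^{u,x}=\pr{\psi_x}$, and the infimum becomes $\min_\nu\{2D(\nu\|p)+H(\rho_\nu)\}$, where $\rho_\nu=\sum_x\nu(x)\pr{\psi_x}$. A point mass $\nu$ gives $2\log2$, whereas always preparing the bisector of the two states shows that $\sE\leq\log\frac2{1+c}$. For any other $\nu$, switching to $g_x=w_x=\pr{\psi_x}$ replaces $-\langle\psi_x|\log\rho_\nu|\psi_x\rangle$ by $-\log\langle\psi_x|\rho_\nu|\psi_x\rangle$. This is strictly smaller, since $|\psi_x\rangle$ is not an eigenvector of $\rho_\nu$.
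\end{remark}

\subsection{Strong Converse}
\begin{theorem}\label{th:zero}
We have $\sE(R_0,R_1)=0$ if $(R_0,R_1)\in\mathcal R(\omega)$, and $\sE(R_0,R_1)>0$ otherwise.
\end{theorem}
This is proved in Section~\ref{sec:zero}. Combining both theorems with \eqref{eq:fvdg} and the direct part of \cite{NP} gives the following.

\begin{corollary}
Every admissible code satisfies
\begin{align}
\tfrac12\|\omega_{XB}^{\otimes n}-\widehat\rho\|_1\geq1-e^{-n\sE(R_0,R_1)/2}.
\end{align}
Hence, for each fixed $\varepsilon\in(0,1)$, the closure of the set of rate pairs that allow trace distance at most $\varepsilon$ for all large $n$ is $\mathcal R(\omega)$. All limit points of $-\frac1n\log\sS_n$ lie in $[\sE/2,\sE]$.
\end{corollary}

\subsection{Trace Distance}
For two classes of states, the factor of two can be removed.

\begin{theorem}\label{th:trace}
Let $R_0,R_1\geq0$.

(a) Suppose the states $\omega^x$ commute, so that $\omega_{XB}$ is a PMF $P_{XY}$. Then
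\begin{align}
\lim_{n\to\infty}-\frac1n\log\sS_n=\inf_{\tau_{UXY}}\max\Big\{&D(\tau_{XY}\|P_{XY})+\big(I(XY;U)_\tau-R_0-R_1\big)^+,\nonumber\\
&D(\tau_X\|p)+I(X;Y|U)_\tau+\big(I(X;U)_\tau-R_1\big)^+\Big\}. \label{eq:comm}
\end{align}

(b) Suppose $\omega^x=\pr{\psi_x}$ for all $x$. Then
\begin{align}
\lim_{n\to\infty}-\frac1n\log\sS_n=\inf_{\tau_{UX},\,(\theta^u)}\Big\{D(\tau_X\|p)-\sum_{u,x}\tau(u,x)\log\langle\psi_x|\theta^u|\psi_x\rangle+\big(I(X;U)_\tau-R_1\big)^+\Big\}. \label{eq:pure}
\end{align}
In both cases, $\tau$ ranges over PMFs, and $|\mathcal U|\leq|\mathcal X|d+3$ suffices.
\end{theorem}
See Section~\ref{sec:trace} for the proof.

\section{Fidelity Analysis}\label{sec:fid}
We prove Theorem~\ref{th:main} by showing, in turn,
\begin{align}
\limsup_{n\to\infty}-\frac1n\log\sF_n\leq\overline\sE,\qquad \sF_n\leq e^{-n\sE},\qquad\overline\sE\leq\sE. \label{eq:three}
\end{align}
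Two published results are needed: quantum resolvability, and the asymptotic equipartition property of the smooth max-relative entropy.

\begin{theorem}[see \cite{Hayashi,CG}]\label{th:res}
Let $\{\mu(u),\rho_A^u\}$ be an ensemble with average $\rho_A$, and draw $U^n(1),\dots,U^n(M_n)$ independently from $\mu^n$. If $\liminf\frac1n\log M_n>I(U;A)_\rho$, then
$\mathbb E\big\|\frac1{M_n}\sum_m\rho^{U^n(m)}-\rho_A^{\otimes n}\big\|_1\to0$.
\end{theorem}

\begin{theorem}[see {\cite[Chap.~6]{Tom}}]\label{th:aep}
Let $\tau$ be a state, $A\geq0$, $D(\tau\|A)<\infty$, and $\delta>0$. There are operators $0\leq\zeta_n\leq e^{n(D(\tau\|A)+\delta)}A^{\otimes n}$ with $\|\zeta_n-\tau^{\otimes n}\|_1\to0$.
\end{theorem}

\subsection{Achievability proof}\label{sec:ach}
Fix $\delta>0$ and a configuration with $D_0,D_1<\infty$. Let $M_0,M_1,L_0,L_1$ be the largest powers of two that do not exceed
\begin{align*}
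e^{nR_0},\qquad e^{nR_1},\qquad e^{n(\Delta_0^++2\delta)},\qquad e^{n(\Delta_1^++\delta)},
\end{align*}
respectively. Put $M_1'=L_1M_1$ and $M_0'=L_0M_0/L_1$. Since $\Delta_1^+\leq\Delta_0^++R_0$, the number $M_0'$ is an integer for large $n$. Furthermore,
\begin{align}
M_1'\geq\tfrac14e^{n(I(X;U)_\tau+\delta)},\qquad M_0'M_1'\geq\tfrac18e^{n(I(XB;U)_\tau+2\delta)}. \label{eq:sizes}
\end{align}
We build an $(M_0',M_1',n)$ code, and then reduce its rates.

\textbf{Change of measure:} Define
\begin{align*}
G=\sum_x\pr x\otimes g_x,\qquad W=\sum_xp(x)\pr x\otimes w_x,\qquad
V=\!\!\sum_{u,x:\,\tau(u,x)>0}\!\!p(x)\tau(u|x)\pr{u,x}\otimes g_x\theta^ug_x^\dagger,
\end{align*}
and $G_n=G^{\otimes n}$. Then $G^\dagger WG=\omega_{XB}$, $D(\tau_{XB}\|W)=D_0$, and $D(\tau_{UXB}\|V)=D_1$. Theorem~\ref{th:aep} provides $\zeta_n$ with
\begin{align}
0\leq\zeta_n\leq e^{n(D_0+\delta)}W^{\otimes n},\qquad\|\zeta_n-\tau_{XB}^{\otimes n}\|_1\to0. \label{eq:zeta}
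\end{align}
Apply the same theorem to $\tau_{UXB}$ and $V$, and dephase $U^nX^n$. This preserves both conclusions. Dividing each block by $\tau^n(u^n,x^n)$, we obtain operators $\xi^{u^n,x^n}\geq0$ on $B^n$, set to zero when $\tau^n(u^n,x^n)=0$, such that
\begin{gather}
\tau^n(x^n)\,\xi^{u^n,x^n}\leq e^{n(D_1+\delta)}p^n(x^n)\,g_{x^n}\theta^{u^n}g_{x^n}^\dagger, \label{eq:xi1}\\
\sum_{u^n,x^n}\tau^n(u^n,x^n)\,\|\xi^{u^n,x^n}-\tau_B^{u^n,x^n}\|_1\to0. \label{eq:xi2}
\end{gather}

\textbf{Codebook, encoder and decoder:} We use the likelihood encoder of \cite{Cuff,NP}, designed for $\tau$. Draw $u^n(i,j)$, for $i\in[M_1']$ and $j\in[M_0']$, independently from $\tau_U^n$, and let
\begin{align*}
\widetilde P(i,j,x^n)=\frac{1}{M_0'M_1'}\tau^n(x^n|u^n(i,j)).
\end{align*}
Alice uses $Q(i|x^n,j)=\widetilde P(i|x^n,j)$, chosen arbitrarily where it is undefined. Bob prepares $\theta^{u^n(i,j)}$. Denote the output of this code, under the true source $p^n$, by $\widehat\rho\,'$.

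\textbf{Error analysis:} Let $P'(i,j,x^n)=\tau^n(x^n)Q(i|x^n,j)/M_0'$ and
\begin{align*}
\Xi_n=\sum_{i,j,x^n}\min\{\widetilde P,P'\}(i,j,x^n)\,\pr{x^n}\otimes\xi^{u^n(i,j),x^n}.
\end{align*}
Bounding the minimum by $P'$ and using \eqref{eq:xi1}, we get
\begin{align}
\Xi_n\leq e^{n(D_1+\delta)}G_n\widehat\rho\,'G_n^\dagger. \label{eq:Xi}
\end{align}
Write $\tau^u_{XB}$ for the state of $XB$ given $U=u$. By the triangle inequality,
\begin{align*}
\|\Xi_n-\tau_{XB}^{\otimes n}\|_1\leq{}&\sum_{i,j,x^n}\widetilde P(i,j,x^n)\big\|\xi^{u^n(i,j),x^n}-\tau_B^{u^n(i,j),x^n}\big\|_1+\|\widetilde P-P'\|_1\\
&+\Big\|\frac1{M_0'M_1'}\sum_{i,j}\tau_{XB}^{u^n(i,j)}-\tau_{XB}^{\otimes n}\Big\|_1 .
\end{align*}
The expectation of the first term is the sum in \eqref{eq:xi2}. The second term is the average over $j$ of $\|\widetilde P_{X^n|J=j}-\tau_X^n\|_1$. Its expectation and that of the third term vanish by \eqref{eq:sizes} and Theorem~\ref{th:res}. We may therefore fix codebooks for which $\|\Xi_n-\tau_{XB}^{\otimes n}\|_1\to0$.

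\textbf{Rate reduction:} Write the message as $i=(i',m)\in[M_1]\times[L_1]$, and add a uniform $m'\in[L_1]$ to the CR. Alice sends only $i'$, and Bob decodes as if the message were $(i',m')$. Since $m'=m$ with probability $1/L_1$, the output $\bar\rho$ of the new code satisfies $\bar\rho\geq\widehat\rho\,'/L_1$.

The CR now takes $L_1M_0'=L_0M_0$ values. Split them into $L_0$ groups of size $M_0$. Each group defines an admissible code, with output $\widehat\rho_l$. By \eqref{eq:Xi},
\begin{align}
\bar\rho=\frac1{L_0}\sum_{l=1}^{L_0}\widehat\rho_l,\qquad G_n\bar\rho\,G_n^\dagger\geq\frac{e^{-n(D_1+\delta)}}{L_1}\,\Xi_n. \label{eq:bar}
\end{align}
Inequality \eqref{eq:rot} with $r=\frac12$ gives $\sqrt{F(\omega^{\otimes n},\bar\rho)}\leq L_0^{-1/2}\sum_l\sqrt{F(\omega^{\otimes n},\widehat\rho_l)}\leq\sqrt{L_0\sF_n}$. Hence, by \eqref{eq:inv}, \eqref{eq:zeta} and \eqref{eq:bar},
\begin{align*}
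\sF_n\geq\frac1{L_0}F(W^{\otimes n},G_n\bar\rho\,G_n^\dagger)\geq\frac{e^{-n(D_0+D_1+2\delta)}}{L_0L_1}F(\zeta_n,\Xi_n).
\end{align*}
By \eqref{eq:ps}, $\liminf F(\zeta_n,\Xi_n)\geq1$. Thus $\limsup-\frac1n\log\sF_n\leq D_0+D_1+\Delta_0^++\Delta_1^++5\delta$, which proves the first claim in \eqref{eq:three}. \qed

\subsection{Converse proof}
Fix $s,t\in(0,1)$, and put
\begin{align*}
a=s+t,\qquad b=1+t,\qquad r=1/b<1,\qquad\kappa=b/a>1.
\end{align*}
Let $\|\cdot\|_\kappa$ be the $L^\kappa$ norm with respect to the source PMF. In terms of $c_\theta(x)=\Tr(g_x\theta g_x^\dagger)^r$, we have $\Gamma_{a,b}(g)^r=\max_\theta\|c_\theta\|_\kappa$. The next lemma deals with decoders that are entangled across the block.

\begin{lemma}\label{lem:mult}
Let $g=(g_x)$ act on $B$ and $g'=(g'_y)$ on $B'$, with PMFs $p$ and $p'$. Then the family $g\otimes g'=(g_x\otimes g'_y)$, with PMF $p\times p'$, satisfies $\Gamma_{a,b}(g\otimes g')=\Gamma_{a,b}(g)\,\Gamma_{a,b}(g')$.
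\end{lemma}
\begin{proof}
Product states give ``$\geq$''. Let $\theta$ be any state on $BB'$. For each $x$, choose an eigenbasis $\{|e_{x,v}\rangle\}_v$ of $g_x\theta_Bg_x^\dagger$, with eigenvalues $\lambda_{x,v}$. Comparing traces shows that there are states $\theta^{x,v}$ on $B'$ with
\begin{align*}
\big(\langle e_{x,v}|g_x\otimes\id\big)\,\theta\,\big(g_x^\dagger|e_{x,v}\rangle\otimes\id\big)=\lambda_{x,v}\,\theta^{x,v}.
\end{align*}
These states do not depend on $y$. The map $A\mapsto\Tr A^r$ is concave and unitarily invariant, so it cannot decrease when $B$ is dephased in this basis. Therefore,
\begin{align*}
c_\theta(x,y)\leq\sum_v\lambda_{x,v}^r\,\Tr\big(g'_y\theta^{x,v}g_y'^\dagger\big)^r .
\end{align*}
Minkowski's inequality in the variable $y$ now yields
\begin{align*}
\|c_\theta(x,\cdot)\|_\kappa\leq\Gamma_{a,b}(g')^r\sum_v\lambda_{x,v}^r=\Gamma_{a,b}(g')^r\,\Tr(g_x\theta_Bg_x^\dagger)^r.
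\end{align*}
Taking the norm in $x$ gives $\|c_\theta\|_\kappa\leq\Gamma_{a,b}(g')^r\,\Gamma_{a,b}(g)^r$.
\end{proof}

Consider any $(M_0,M_1,n)$ code and any factorization, and let $A_{x^n}=g_{x^n}\widehat\rho^{\,x^n}g_{x^n}^\dagger$. By \eqref{eq:inv},
\begin{align}
\sqrt{F(\omega^{\otimes n},\widehat\rho)}&=\sum_{x^n}p^n(x^n)\big\|\sqrt{w_{x^n}}\sqrt{A_{x^n}}\big\|_1\nonumber\\
&\leq\sum_{x^n}p^n(x^n)\big(\Tr w_{x^n}^{1/(2-b)}\big)^{(2-b)/2}\big(\Tr A_{x^n}^{1/b}\big)^{b/2}\nonumber\\
&\leq\sqrt{N_{2-a,2-b}(w)^n\,N_{a,b}(A)}. \label{eq:holder}
\end{align}
The first inequality is H\"older's inequality for Schatten norms, with exponents $\frac2{2-b}$ and $\frac2b$. The second is H\"older's inequality over $x^n$, with exponents $\frac2{2-a}$ and $\frac2a$.

To bound $N_{a,b}(A)$, let $c_{i,j}(x^n)=\Tr(g_{x^n}\theta^{i,j}g_{x^n}^\dagger)^r$. By Lemma~\ref{lem:mult}, $\|c_{i,j}\|_\kappa\leq\Gamma_{a,b}(g)^{nr}$. From \eqref{eq:out} and \eqref{eq:rot},
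\begin{align*}
\Tr A_{x^n}^r&\leq M_0^{-r}\sum_{j}\sum_iQ(i|x^n,j)^r\,c_{i,j}(x^n)\\
&\leq M_0^{-r}\sum_j\Big(\sum_ic_{i,j}(x^n)^{\frac1{1-r}}\Big)^{1-r}
\leq M_0^{-r}\sum_j\Big(\sum_ic_{i,j}(x^n)^\kappa\Big)^{1/\kappa}.
\end{align*}
Here we used H\"older's inequality with $\sum_iQ(i|x^n,j)=1$, and then $\frac1{1-r}=\frac{1+t}t\geq\kappa$. By Minkowski's inequality, the $L^\kappa(p^n)$ norm of the last expression is at most $M_0^{1-r}M_1^{1/\kappa}\Gamma_{a,b}(g)^{nr}$. Raising this to the power $b$ gives $N_{a,b}(A)\leq M_0^tM_1^{s+t}\Gamma_{a,b}(g)^n$. Together with \eqref{eq:holder},
\begin{align}
F(\omega^{\otimes n},\widehat\rho)\leq M_1^s(M_0M_1)^t\big[N_{2-s-t,1-t}(w)\,\Gamma_{s+t,1+t}(g)\big]^n .
\end{align}
Optimizing over $s,t,g,w$ proves the second claim in \eqref{eq:three}. \qed

\subsection{Equality of the two formulas}
Let $a,b>0$, and let $A=(A_x)$ be a positive semidefinite family that is not identically zero. Put $\phi_x=b\log\Tr A_x^{1/b}$, so that $\log N_{a,b}(A)=a\log\sum_xp(x)e^{\phi_x/a}$. The \emph{$(a,b)$-tilt} of $A$ is the c-q state $\tau_{XB}$ with
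\begin{align*}
\tau(x)=\frac{p(x)e^{\phi_x/a}}{N_{a,b}(A)^{1/a}},\qquad\tau_B^x=\frac{A_x^{1/b}}{\Tr A_x^{1/b}},
\end{align*}
where $\tau(x)=0$ if $A_x=0$. The tilt is continuous in $(a,b,A)$, since $\tau(x)\to0$ whenever $A_x\to0$. For Hermitian matrices $\Lambda_x$, we write $\Lambda=\sum_x\pr x\otimes\Lambda_x$.

\begin{lemma}\label{lem:tilt}
The tilt satisfies
\begin{align}
-\log N_{a,b}(A)=aD(\tau_X\|p)+(1-b)H(B|X)_\tau+\sum_x\tau(x)D(\tau_B^x\|A_x). \label{eq:val}
\end{align}
Along the path $\epsilon\mapsto\big(a+\epsilon\dot a,\ b+\epsilon\dot b,\ (e^{\epsilon\Lambda_x/2}A_xe^{\epsilon\Lambda_x/2})_x\big)$, with $\tau$ the tilt at the current point,
\begin{align}
\frac{d}{d\epsilon}\phi_x&=\Tr\tau_B^x\Lambda_x+\dot b\,H(\tau_B^x)\qquad(A_x\neq0), \label{eq:dphi}\\
\frac d{d\epsilon}\log N&=\Tr\tau_{XB}\Lambda-\dot a\,D(\tau_X\|p)+\dot b\,H(B|X)_\tau. \label{eq:dN}
\end{align}
\end{lemma}
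\begin{proof}
On the support of $A_x$, we have $\log A_x=b\log\tau_B^x+\phi_x$. Hence $D(\tau_B^x\|A_x)=(b-1)H(\tau_B^x)-\phi_x$. Also, $aD(\tau_X\|p)=\sum_x\tau(x)\phi_x-\log N_{a,b}(A)$. These two identities give \eqref{eq:val}.

Restarting the path at any of its points gives a path of the same form, so it suffices to differentiate at $\epsilon=0$. The matrix $e^{\epsilon\Lambda_x/2}A_xe^{\epsilon\Lambda_x/2}$ has the same spectrum as $A_x^{1/2}e^{\epsilon\Lambda_x}A_x^{1/2}$, which is positive definite on the fixed subspace $\mathrm{supp}\,A_x$. Thus $\phi_x$ is smooth in $(\epsilon,b)$. For fixed $b$, its derivative in $\epsilon$ is $\Tr(A_x^{1/b}\Lambda_x)/\Tr A_x^{1/b}$. Its derivative in $b$ is $(\phi_x-\Tr\tau_B^x\log A_x)/b=H(\tau_B^x)$. This proves \eqref{eq:dphi}. Finally, $a\log\sum_xp(x)e^{\phi_x/a}$ has derivative $\tau(x)$ in $\phi_x$ and $-D(\tau_X\|p)$ in $a$, which gives \eqref{eq:dN}.
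\end{proof}

\textbf{An optimal factorization:} Fix $\eta\in(0,\frac12)$, and consider
\begin{align*}
\mathcal L=\log N_{2-s-t,1-t}(w)+\log\Gamma_{s+t,1+t}(g)+sR_1+t(R_0+R_1)
\end{align*}
as a continuous function of $(s,t)\in[\eta,1-\eta]^2$ and of the factorization. It is invariant under $(g,w)\mapsto(\lambda g,\lambda^{-2}w)$ for $\lambda>0$, so we may assume $\max_x\|g_x\|_\infty=1$. For $a\leq2$, we have $N_{a,b}(A)\geq p_{\min}^2\max_x\|A_x\|_\infty$, where $p_{\min}=\min_xp(x)$. Hence $\mathcal L\geq\log(p_{\min}^4\max_x\|w_x\|_\infty)$, and the sublevel sets are compact. Fix a minimizer $(s,t,g,w)$. By \eqref{eq:E}, its value satisfies $-\mathcal L\leq\sE$. None of the matrices is assumed to be invertible.

Let $\bar\tau$ be the $(2-s-t,1-t)$-tilt of $w$. Let $\Theta$ be the compact set of states that attain $\Gamma_{s+t,1+t}(g)$. For $\theta\in\Theta$, let $\tau^{[\theta]}$ be the $(s+t,1+t)$-tilt of $g\theta g^\dagger$, and define
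\begin{align*}
\Omega_\theta=\tau^{[\theta]}-\bar\tau,\qquad y_\theta=D(\tau_X^{[\theta]}\|p)-D(\bar\tau_X\|p),\qquad z_\theta=y_\theta+H(B|X)_{\bar\tau}-H(B|X)_{\tau^{[\theta]}}.
\end{align*}

\textbf{First-order condition:} We claim that for every $\Lambda$ and every $(s',t')\in[\eta,1-\eta]^2$,
\begin{align}
\max_{\theta\in\Theta}\big\{\Tr\Omega_\theta\Lambda+(s'-s)(R_1-y_\theta)+(t'-t)(R_0+R_1-z_\theta)\big\}\geq0. \label{eq:foc}
\end{align}
To see this, move to $(s,t)+\epsilon(s'-s,t'-t)$ and to the factorization
\begin{align}
g_x(\epsilon)=e^{\epsilon\Lambda_x/2}g_x,\qquad w_x(\epsilon)=e^{-\epsilon\Lambda_x/2}w_xe^{-\epsilon\Lambda_x/2}. \label{eq:path}
\end{align}
Let $\ell(\epsilon,\theta)$ be the value of $\mathcal L$ on this path when the maximum in $\Gamma$ is replaced by evaluation at $\theta$. Let $\theta_\epsilon$ maximize $\ell(\epsilon,\cdot)$. Along some sequence $\epsilon\downarrow0$, the states $\theta_\epsilon$ converge to a point $\theta\in\Theta$. In particular, $g\theta_\epsilon g^\dagger\neq0$ for small $\epsilon$ in this sequence. By minimality and the mean value theorem,
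\begin{align*}
0\leq\ell(\epsilon,\theta_\epsilon)-\ell(0,\theta_\epsilon)=\epsilon\,\partial_\epsilon\ell(\epsilon',\theta_\epsilon)\qquad\text{for some }\epsilon'\in(0,\epsilon).
\end{align*}
By \eqref{eq:dN} and continuity of the tilt, this derivative converges to the expression in braces in \eqref{eq:foc}. The claim follows.

\textbf{The auxiliary variable:} The expression in \eqref{eq:foc} is affine in $(\Lambda,s',t')$, which ranges over a convex set. It is also affine in $(\Omega_\theta,y_\theta,z_\theta)$. These vectors form a compact subset of a real vector space of dimension $|\mathcal X|d^2+1$. By Sion's minimax theorem \cite{Sion}, a single point of their convex hull makes the expression nonnegative for all $(\Lambda,s',t')$. By Carath\'eodory's theorem, this point is a mixture over at most $|\mathcal X|d^2+2$ states $\theta^u\in\Theta$, with weights $\mu(u)$. Complete the configuration by
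\begin{align*}
\tau_{UXB}=\sum_u\mu(u)\pr u\otimes\tau_{XB}^{[\theta^u]}.
\end{align*}
Since $\Lambda$ is arbitrary, $\sum_u\mu(u)\Omega_{\theta^u}=0$, that is, $\tau_{XB}=\bar\tau$. It follows that $y_{\theta^u}$ averages to $I(X;U)_\tau$, and $z_{\theta^u}$ averages to $I(XB;U)_\tau$. The remaining condition says that $(s,t)$ maximizes $s'\Delta_1+t'\Delta_0$ over the square. Therefore,
\begin{align}
s\Delta_1+t\Delta_0=\Delta_0^++\Delta_1^+-\eta\big(|\Delta_0|+|\Delta_1|\big). \label{eq:slack}
\end{align}

Now apply \eqref{eq:val} to $w$. Apply it also to each $g\theta^ug^\dagger$, and average over $u$, recalling that every $\theta^u$ attains $\Gamma$. This gives
\begin{align*}
-\log N_{2-s-t,1-t}(w)&=D_0+(1-s-t)D(\tau_X\|p)+tH(B|X)_\tau,\\
-\log\Gamma_{s+t,1+t}(g)&=D_1-(1-s-t)D(\tau_X\|p)+(s+t)I(X;U)_\tau-tH(B|XU)_\tau.
\end{align*}
Adding the two lines, we find $-\mathcal L=D_0+D_1+s\Delta_1+t\Delta_0$. Both $|\Delta_0|$ and $|\Delta_1|$ are at most $C=\log(|\mathcal X|d)+R_0+R_1$. Hence, by \eqref{eq:slack},
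\begin{align*}
\overline\sE\leq D_0+D_1+\Delta_0^++\Delta_1^+\leq-\mathcal L+2\eta C\leq\sE+2\eta C.
\end{align*}
Letting $\eta\to0$ proves the third claim in \eqref{eq:three}, along with the cardinality bound. This completes the proof of Theorem~\ref{th:main}. \qed

\section{Strong Converse Analysis}\label{sec:zero}
We prove Theorem~\ref{th:zero}. Since $\sF_n\leq1$, Theorem~\ref{th:main} gives $\sE\geq0$. If $\sigma_{UXB}$ is as in \eqref{eq:region}, then the configuration with $g_x=\id$, $w_x=\omega^x$ and $\tau=\sigma$ has $D_0=D_1=\Delta_0^+=\Delta_1^+=0$. Thus $\sE=0$ on $\mathcal R(\omega)$.

Suppose now that $(R_0,R_1)\notin\mathcal R(\omega)$. For a PMF $\nu$ on $\mathcal X$ and a state $\theta$, consider the vector
\begin{align*}
\big(\,\omega_{XB}-\nu\otimes\theta,\ \ D(\nu\|p),\ \ D(\nu\|p)+H(B|X)_\omega-H(\theta)\,\big).
\end{align*}
The convex hull of these vectors is compact. Any of its points with first coordinate zero equals $(0,I(X;U)_\sigma,I(XB;U)_\sigma)$, for a state $\sigma$ of the form that defines $\mathcal R(\omega)$. Hence the hull is disjoint from the closed convex set $\{0\}\times(-\infty,R_1]\times(-\infty,R_0+R_1]$. Strict separation gives a block-diagonal Hermitian $\Lambda$ and $\alpha,\beta\geq0$ such that
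\begin{align}
\gamma:=\min_{\nu,\theta}\Big\{\Tr(\omega_{XB}-\nu\otimes\theta)\Lambda+(\alpha+\beta)D(\nu\|p)+\beta\big(H(B|X)_\omega-H(\theta)\big)\Big\}>\alpha R_1+\beta(R_0+R_1). \label{eq:sep}
\end{align}
The inequality is strict and the hull is bounded, so we may assume $\alpha,\beta>0$.

In \eqref{eq:E}, take $(s,t)=(\epsilon\alpha,\epsilon\beta)$ and the factorization \eqref{eq:path}, started from $g_x=\id$ and $w_x=\omega^x$. At $\epsilon=0$, we have $N_{2,1}(w)=1$ and the tilt of $w$ is $\omega_{XB}$. By \eqref{eq:dN},
\begin{align*}
\log N_{2-s-t,1-t}(w(\epsilon))=-\epsilon\big[\Tr\omega_{XB}\Lambda+\beta H(B|X)_\omega\big]+o(\epsilon).
\end{align*}
For the family $g(\epsilon)\theta g(\epsilon)^\dagger$ and $b=1+\epsilon\beta$, we have $\phi_x=0$ at $\epsilon=0$. The derivative \eqref{eq:dphi} is jointly continuous in $(\epsilon,\theta)$. Thus $\phi_x=\epsilon[\Tr\theta\Lambda_x+\beta H(\theta)]+o(\epsilon)$, uniformly in $\theta$. The Gibbs variational formula $\log N_{a,b}=\max_\nu\{\sum_x\nu(x)\phi_x-aD(\nu\|p)\}$ then gives
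\begin{align*}
\log\Gamma_{s+t,1+t}(g(\epsilon))=\epsilon\max_{\nu,\theta}\big\{\Tr(\nu\otimes\theta)\Lambda+\beta H(\theta)-(\alpha+\beta)D(\nu\|p)\big\}+o(\epsilon).
\end{align*}
Consequently, $\sE\geq\epsilon[\gamma-\alpha R_1-\beta(R_0+R_1)]+o(\epsilon)$. By \eqref{eq:sep}, this is positive for small $\epsilon>0$. \qed

\section{Trace-Distance Analysis}\label{sec:trace}
We prove Theorem~\ref{th:trace} for arbitrary finite $\mathcal U$. The cardinality bound then follows from Carath\'eodory's theorem. In (a), preserve $\tau_{XY}$, $H(XY|U)$, $H(X|U)$ and $H(Y|U)$. In (b), preserve $\tau_X$, $H(X|U)$ and the middle term of \eqref{eq:pure}.

In case (a), dephasing Bob's states cannot increase the error. We may thus assume that $\widehat\rho$ is a PMF, and then
\begin{align}
1-\tfrac12\|\omega^{\otimes n}-\widehat\rho\|_1=\sum_{x^n,y^n}\min\{P^n,\widehat\rho\}. \label{eq:overlap}
\end{align}
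In case (b), let $S(\widehat\rho)=\sum_{x^n}p^n(x^n)\langle\psi_{x^n}|\widehat\rho^{\,x^n}|\psi_{x^n}\rangle$. For any state $\rho$ and $f=\langle\psi|\rho|\psi\rangle$, we have $1-f\leq\frac12\|\pr\psi-\rho\|_1\leq\sqrt{1-f}$. Hence
\begin{align*}
\tfrac12S(\widehat\rho)\leq1-\tfrac12\|\omega^{\otimes n}-\widehat\rho\|_1\leq S(\widehat\rho),
\end{align*}
and it is enough to find the exponent of $\sup S(\widehat\rho)$.

\subsection{Achievability proof}
We reuse the codes of Subsection~\ref{sec:ach}.

(a) Take $g_x=\id$, $w_x=\omega^x$ and $\theta^u=\tau_{Y|U=u}$. The two entries in \eqref{eq:comm} are then $D_0+\Delta_0^+$ and $D_1+\Delta_1^+$. Dephasing $\zeta_n$ and $\Xi_n$ preserves \eqref{eq:zeta}, \eqref{eq:bar} and $\|\Xi_n-\tau_{XY}^{n}\|_1\to0$, so we take both to be diagonal. Since $\sum_l\min\{P^n,\widehat\rho_l\}\geq\min\{P^n,L_0\bar\rho\}$ pointwise,
\begin{align*}
\sS_n\geq\sum_{x^n,y^n}\min\Big\{\frac{P^n}{L_0},\bar\rho\Big\}\geq\min\Big\{\frac{e^{-n(D_0+\delta)}}{L_0},\frac{e^{-n(D_1+\delta)}}{L_1}\Big\}\sum_{x^n,y^n}\min\{\zeta_n,\Xi_n\}.
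\end{align*}
The last sum tends to one, and $\delta$ is arbitrary.

(b) Take $g_x=w_x=\tau_B^{u,x}=\pr{\psi_x}$. The objective in \eqref{eq:pure} is then $D_1+\Delta_1^+$. By \eqref{eq:bar},
\begin{align*}
\frac1{L_0}\sum_lS(\widehat\rho_l)=\Tr G_n\bar\rho\,G_n^\dagger\geq\frac{e^{-n(D_1+\delta)}}{L_1}\Tr\Xi_n.
\end{align*}
Since $\Tr\Xi_n\to1$, the best of these codes has exponent at most $D_1+\Delta_1^++2\delta$. \qed

\subsection{Converse proof}
In both parts, $K$ is uniform on $[n]$ and independent of the other variables, and entropies are evaluated under the PMF $T$ defined there.

(a) Let $\widehat P$ be the joint PMF of $(I,J,X^n,Y^n)$ induced by an admissible code, and let $S>0$ be the value of \eqref{eq:overlap}. Define
\begin{align*}
T_{X^nY^n}=\frac1S\min\{P^n,\widehat P_{X^nY^n}\},\qquad T=T_{X^nY^n}\widehat P_{IJ|X^nY^n}.
\end{align*}
As $T_{X^nY^n}\leq P^n/S$ and $T\leq\widehat P/S$, both $D(T_{X^nY^n}\|P^n)$ and $D(T\|\widehat P)$ are at most $-\log S$. Put $Z=(I,J)$, $U=(Z,X^{K-1},Y^{K-1},K)$, $X=X_K$ and $Y=Y_K$. Let $\tau$ be the law of $(U,X,Y)$.

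For the first divergence,
\begin{align*}
D(T_{X^nY^n}\|P^n)=nD(\tau_{XY}\|P)+\big[nH(XY)-H(X^nY^n)\big].
\end{align*}
The bracket is nonnegative. Since $nH(XY|U)=H(X^nY^n|Z)$, it also equals $nI(XY;U)-I(X^nY^n;Z)\geq n\Delta_0$. Thus $-\frac1n\log S$ is at least the first entry in \eqref{eq:comm}.

For the second divergence, use the chain rule in the order $X^n,J,I,Y^n$. Under $\widehat P$, the CR is independent of $X^n$, and $Y^n$ depends only on $Z$. This gives $D(T\|\widehat P)\geq nD(\tau_X\|p)+\Sigma$, where
\begin{align*}
\Sigma=\big[nH(X)-H(X^n)\big]+I(X^n;J)+I(X^n;Y^n|Z).
\end{align*}
On the one hand,
\begin{align*}
\Sigma\geq I(X^n;Y^n|Z)=\sum_{k,m}I(X_k;Y_m|ZX^{k-1}Y^{m-1})\geq nI(X;Y|U).
\end{align*}
On the other hand, $I(X^n;J)\geq I(X^n;Z)-nR_1$ implies
\begin{align*}
\Sigma\geq nH(X)-H(X^n|Y^nZ)-nR_1\geq nI(X;YU)-nR_1=nI(X;Y|U)+n\Delta_1.
\end{align*}
Thus $-\frac1n\log S$ is at least the second entry in \eqref{eq:comm} as well.

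(b) The quantity $S=S(\widehat\rho)$ is an average over $j$ and is linear in $Q$. We may therefore assume that there is no CR, that the message is a function $i(x^n)$, and that $S>0$. Let $T(x^n)=p^n(x^n)\langle\psi_{x^n}|\theta^{i(x^n)}|\psi_{x^n}\rangle/S$ and $I=i(X^n)$.

For $u=(i,x^{k-1},k)$, let $\theta^u$ be the normalized state of $B_k$ obtained from $\theta^i$ by projecting $B^{k-1}$ onto $|\psi_{x^{k-1}}\rangle$. On the support of $T$, these states are well defined, and
\begin{align*}
\langle\psi_{x^n}|\theta^i|\psi_{x^n}\rangle=\prod_{k=1}^n\langle\psi_{x_k}|\theta^{(i,x^{k-1},k)}|\psi_{x_k}\rangle,\qquad i=i(x^n).
\end{align*}
Let $\tau$ be the law of $U=(I,X^{K-1},K)$ and $X=X_K$. Evaluating $D(T\|p^n)$ gives
\begin{align*}
-\log S=nD(\tau_X\|p)-n\sum_{u,x}\tau(u,x)\log\langle\psi_x|\theta^u|\psi_x\rangle+\big[nH(X)-H(X^n)\big].
\end{align*}
The bracket is nonnegative, and it equals $nI(X;U)-I(X^n;I)\geq n\Delta_1$. This proves \eqref{eq:pure}. \qed

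\section{Summary and discussion}
We have determined the optimal fidelity exponent of two-node c-q coordination at every pair of communication and CR rates. The capacity region of Nator and Pereg is the zero set of this exponent. Outside that region, the trace distance tends to one exponentially fast, so allowing a constant error saves neither communication nor CR at first order.

Two questions remain open. The first is the exact trace-distance exponent for mixed states that do not commute, which we have located only within $[\sE/2,\sE]$. The second is a single-letter exponent for the broadcast and no-communication networks of \cite{NP}. With several quantum nodes, the prepared states must be products across the nodes. The projection in the proof of Lemma~\ref{lem:mult} need not preserve this property, so our converse does not carry over as it stands.

\end{document}
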